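# Minimax Rates for Productive Transductions of Forgetful Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model scores a target prefix by adding up the probabilities of its spellings under a source model. Recent work estimates this sum without bias by pruning a beam at random, but does not bound the number of source evaluations that an accurate estimate needs. We determine this number under two assumptions. The transducer is *productive*, meaning that it is deterministic and every cycle emits output. The source is *forgetful*, meaning that it forgets at a geometric rate how earlier output was spelled.

When spellings multiply exponentially, reaching error $\epsilon$ on a target of length $T$ takes $T(T/\epsilon^2)^{1/(1+2\sigma)}$ evaluations, up to logarithms, provided $\epsilon$ is not exponentially small in $T$. Here $\sigma$ compares the rate of forgetting with the growth rate of spellings. The lower bound holds for all adaptive estimators, biased or not, and an unbiased prune that groups prefixes by suffix attains it. For DNA-to-amino-acid transduction the bounds match up to constants, whereas the published estimator with its default twist needs $\Omega(T^2/\epsilon^2)$ evaluations even on a bigram source. For letter-to-letter maps, we also give a prune that uses the forgetting rate and is locally minimax, up to logarithms, around each source and target.

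## 1 Introduction

Passing the output of a language model through a finite-state transducer gives a *transduced language model* (TLM; Snæbjarnarson et al., 2026a). A token model becomes a byte model in this way, and a DNA model becomes a protein model. One target string may have exponentially many source spellings, so its probability usually has to be estimated.

Snæbjarnarson et al. (2026b) extend a pool of source prefixes and prune it by sampling without replacement. They prove that the estimate is unbiased, and they measure its variance and cost experimentally. This leaves open how much better any estimator could do with the same number of source evaluations.

We answer this question for deterministic transducers whose cycles all emit output, and for sources that forget spelling. Such a source may depend arbitrarily on the *target* text produced so far. However, the influence of how that text was spelled more than $m$ source symbols ago must decay like $\lambda^m$. The transducer enters through a single number $\rho$, the growth rate of the number of spellings per source symbol. For $\rho>1$, set $\sigma=\log(1/\lambda)/\log\rho$.

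At fixed accuracy, we show that the optimal cost is $T^{1+1/(1+2\sigma)}$ with randomization and $T^{1+1/\sigma}$ without it, up to logarithms (Theorem 3.1). The randomized rate is attained by an unbiased estimator that does not know $\lambda$. If forgetting is slower than geometric, no estimator improves on $T^{2-o(1)}$.

For the genetic code there are no logarithmic gaps. With $\lambda=1/2$, for example, the optimal cost is of order $T^{1.30}$. The without-replacement estimator, run with the live twist used in its experiments, costs at least order $T^2$ (Proposition 4.1).

The worst case spreads probability over many spellings, while a given source may strongly prefer a few. For letter-to-letter maps, we identify the statistic that governs each instance: the number of contexts whose posterior probability, discounted by their length, exceeds a threshold (Theorem 3.5).

## 2 Background

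### 2.1 Language Models

Let $\mathcal X$ be an alphabet of size $d$. A **source** $p$ specifies a distribution $p(\cdot\mid x)$ on $\mathcal X\cup\{\mathrm{EOS}\}$ for every $x\in\mathcal X^*$, and generates a finite string $X$ almost surely. We write $p(z\mid x)$ for the product of the conditionals along a continuation $z$, and $p(x)$ for the probability that $X$ begins with $x$.

A **query** at $x$ returns the whole distribution $p(\cdot\mid x)$. An estimator may query any prefixes, adaptively and in any order. We count only queries.

### 2.2 Transduced Language Models

We consider transducers with a finite set $S$ of reachable states and exactly one arc for each state and source symbol. An arc emits at most $L$ target symbols, and $f(x)$ is the concatenation of the outputs along $x$. Such a transducer is **productive** if every cycle emits at least one symbol. Token-to-byte conversion, lowercasing, and the genetic code are productive. The Penn Treebank transducer of the prior work is not covered.

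Fix a target $y$ of length $T\ge1$. A string $x$ **covers** $y$ if $f(x)$ begins with $y$. The estimand and the **optimal twist** are
$$Z=\Pr[X\text{ covers }y],\qquad \psi(x)=\sum_z p(z\mid x),$$
where $z$ ranges over the minimal continuations for which $xz$ covers $y$. We always assume $Z>0$. The **posterior** is the law of $X$ given that it covers $y$.

The **configuration** of $x$ is the pair consisting of the state reached and the output $f(x)$. Prefixes with the same configuration are **synonyms**. Appending the same word to two synonyms gives synonyms again.

A configuration is **active** if its prefixes do not cover $y$ but have a continuation that does. There are at most $|S|T$ active configurations. Productivity makes the graph of configurations acyclic.

Let $\Lambda_b$ be the largest number of words of length $b$ that loop at one state with one common output. The **spelling rate** is
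$$\rho=\sup_{b\ge1}\Lambda_b^{1/b}\in[1,d].$$

### 2.3 Forgetful Sources

For $C\ge0$ and $0<\lambda<1$, the class $\mathcal F(C,\lambda)$ of **forgetful** sources consists of those satisfying
$$p(a\mid x)\le e^{C\lambda^m}p(a\mid x')\tag{1}$$
for all $a\in\mathcal X$, all $m\ge0$, and all synonyms $x,x'$ with a common suffix of length $m$. This is the classical condition of exponentially decaying variations (Bowen, 1975), imposed only between synonyms. For every $\lambda$, a smoothed $n$-gram model satisfies it with some $C$.

Put $\Gamma=C/(1-\lambda)$. Multiplying (1) along a continuation, and then summing over continuations, gives for the same $x,x'$
$$p(z\mid x)\le e^{\Gamma\lambda^m}p(z\mid x'),\qquad \psi(x)\le e^{\Gamma\lambda^m}\psi(x').\tag{2}$$

## 3 Optimal Estimation of Transduced Language Models

An estimator is **$\epsilon$-accurate** on a class of instances if, on each instance,
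$$\Pr\bigl[\,|\log\hat Z-\log Z|\le\epsilon\,\bigr]\ge 3/4 .$$
Thus $\epsilon$ is an error in surprisal, measured in nats. Let $N_{\rm rand}(T,\epsilon)$ be the smallest query budget that permits $\epsilon$-accuracy for all $p\in\mathcal F(C,\lambda)$ and all targets of length $T$. Define $N_{\rm det}(T,\epsilon)$ likewise for deterministic estimators.

**Theorem 3.1 (Minimax cost).** *Fix a productive transducer with $\rho>1$, and fix $C>0$ and $0<\lambda<1$. Let $\sigma=\log(1/\lambda)/\log\rho$. There is $c_0>0$ such that, whenever $e^{-c_0T}\le\epsilon\le1/2$,*
$$N_{\rm rand}=\tilde\Theta\!\left(T\Bigl(\frac{T}{\epsilon^2}\Bigr)^{1/(1+2\sigma)}\right),\qquad N_{\rm det}=\tilde\Theta\!\left(T\Bigl(\frac{T}{\epsilon}\Bigr)^{1/\sigma}\right).$$
*The notation hides constants and powers of $\log(T/\epsilon)$ that depend only on the transducer, $C$, and $\lambda$. The randomized upper bound is attained by an unbiased estimator. For the genetic code, $\rho=6^{1/3}$ and both statements hold with $\Theta$ in place of $\tilde\Theta$.*

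*Proof.* See App. A.2 for the upper bounds and App. B.2 for the lower bounds. ∎

| Estimator | Queries | $\lambda=1/2$, fixed $\epsilon$ |
|---|---|---|
| Best deterministic | $\Theta(T(T/\epsilon)^{1/\sigma})$ | $T^{1.86}$ |
| `beam_swor`, live twist (§4.1) | $\Omega(T^2/\epsilon^2)$ | $T^2$ |
| Suffix pruning (§3.2) | $O(T(T/\epsilon^2)^{1/(1+2\sigma)})$ | $T^{1.30}$ |
| Any estimator (§3.3) | $\Omega(T(T/\epsilon^2)^{1/(1+2\sigma)})$ | $T^{1.30}$ |

*Table 1: Worst-case cost for the genetic code over $\mathcal F(C,\lambda)$, in the range of Theorem 3.1. Exponents in the last column are rounded.*

### 3.1 Beam Summing over Configurations

We keep one **pool** of weighted prefixes, or **particles**, for each active configuration. A prune partitions a pool into **cells** and draws one survivor from each cell, independently. The survivor receives the weight of its whole cell.

```
def sweep(y, partition):
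  pool[initial configuration] ← {(empty string, 1)};  A ← 0
  for each active configuration q, in topological order:
    for each cell B of partition(pool[q]):
      W_B ← total weight of B
      draw (x, w) from B with probability w / W_B
      query p(· | x)
      for each source symbol a with p(a | x) > 0:
        if xa covers y:
          A += W_B · p(a | x)
        elif the configuration q' of xa is active:
          pool[q'].add((xa, W_B · p(a | x)))
  return A
```

This is sampling without replacement with Horvitz–Thompson weights, as in the prior work. The difference is that the partition can use the strings themselves.

Let $Y$ be $A$ plus the sum of $w\psi(x)$ over all particles in unprocessed pools. It starts at $Z$ and ends at $\hat Z$. The next lemma shows that a cell adds little variance if it is light or if its members share a long suffix.

**Lemma 3.2 (Variance of one prune).** *Let $p\in\mathcal F(C,\lambda)$ and $K=e^\Gamma(e^\Gamma-1)$. Suppose a pool has total weight $W$ and the members of each cell $B$ share a suffix of length $m_B$. Given the past, the value $Y'$ after processing this pool satisfies*
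$$\mathbb E[Y']=Y,\qquad \operatorname{Var}(Y')\le K^2Y^2\sum_{B:\,|B|>1}\Bigl(\lambda^{m_B}\frac{W_B}{W}\Bigr)^2 .$$
*In particular, `sweep` is unbiased for every partition rule.*

*Proof.* See App. A.1. ∎

### 3.2 Suffix Pruning

The **$m$-suffix** of $x$ is its last $m$ symbols, or $x$ itself if it is shorter. The **suffix prune** has one integer parameter $M$. It keeps a pool of at most $M$ particles unchanged, and partitions a larger pool as follows.

1. Find the largest $m$ for which the pool has at most $M$ distinct $m$-suffixes, and group the particles by $m$-suffix.
2. Put each particle of weight at least $W/M$ in its own cell.
3. Within each group, add the remaining particles to a cell one at a time, starting a new cell whenever the current one reaches weight $W/M$.

At most $M$ cells weigh $W/M$ or more, and each group leaves at most one lighter cell. Hence at most $2M$ particles survive.

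Let $D_m$ be the largest number of distinct $m$-suffixes among the prefixes of any one configuration.

**Proposition 3.3 (Variance of suffix pruning).** *For a productive transducer and $p\in\mathcal F(C,\lambda)$, `sweep` with the suffix prune makes at most $2|S|TM$ queries. For every $m$ with $D_m\le M$,*
$$\operatorname{Var}(\hat Z/Z)\le\exp\bigl(2K^2|S|T\lambda^{2m}/M\bigr)-1 .$$

*Proof.* See App. A.1. ∎

Since $D_m$ is at most $\rho^m$ times a polynomial in $m$, the argument of the exponential is $\tilde O(TM^{-1-2\sigma})$. The prune uses neither $C$, $\lambda$, nor $\rho$.

### 3.3 Lower Bounds for Arbitrary Estimators

We hide many bits in the source. A query reveals at most one of them, while every bit moves $\log Z$ by a definite amount.

A **cut** is an active configuration visited by every covering prefix of positive probability. A **site** of length $m$ is a triple $(q',q,v)$, where $q'$ and $q$ are cuts and $v\in\mathcal X^m$ leads from $q'$ to $q$. Its **mass** is the posterior probability that the segment between the two cuts equals $v$.

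**Proposition 3.4 (Hidden bits).** *Fix a productive transducer, a target, and $p\in\mathcal F(C_0,\lambda)$. Let $E$ be a nonempty set of sites of length $m$ with distinct pairs $(q,v)$, each of mass at least $\mu>0$. Suppose $0<\delta\le\min\{1,C_1\lambda^m\}$ and $m\delta\le1$. Set*
$$\Gamma'=\frac{C_0+C_1}{1-\lambda},\qquad \Delta=\tfrac12e^{-6\Gamma'-2}\,\delta\mu .$$
*There is a family of sources in $\mathcal F(C_0+C_1,\lambda)$, with non-EOS conditionals within a factor $e^{\delta}$ of those of $p$, on which:*

1. *no estimator making at most $|E|/2$ queries is $\epsilon$-accurate for $\epsilon\le\Delta\sqrt{|E|}/12$;*
2. *no deterministic estimator making at most $|E|/2$ queries is $\epsilon$-accurate for $\epsilon<\Delta|E|/4$.*

*Proof.* See App. B.1. ∎

**Slower forgetting.** Replace $C\lambda^m$ in (1) by a positive sequence $\gamma_m$ with $\gamma_m^{1/m}\to1$, such as $(m+1)^{-10}$. For every $\lambda<1$, the resulting class contains $\mathcal F(C_\lambda,\lambda)$ for some $C_\lambda>0$. Letting $\lambda\to1$ in Theorem 3.1 shows that fixed accuracy then needs at least $T^{2-o(1)}$ queries, for every productive transducer with $\rho>1$.

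### 3.4 Adaptive Budgets and Local Optimality

In this subsection the transducer is **letter-to-letter**: it has one state, and every source symbol emits one target symbol. Examples are lowercasing and the genetic code with codons as source symbols. There is then one pool for each position $0\le t<T$.

For $|v|\le t$, let $\pi_t(v)$ be the posterior probability under $p$ that the first $t$ source symbols end in $v$. For $0<\tau<1$, define the **context count**
$$n(\tau)=\#\bigl\{(t,v):\ 0\le t<T,\ |v|\le t,\ \lambda^{|v|}\pi_t(v)>\tau\bigr\}.$$
The empty word is counted at every position. Every counted word is shorter than $J=\lceil\log\tau/\log\lambda\rceil$.

The **adaptive suffix prune** applies the same test to the pool. Let $W(v)$ be the weight of the particles ending in $v$, and call $v$ **heavy** if $\lambda^{|v|}W(v)>\tau W$. Particles share a cell when they have the same shortest non-heavy suffix. A particle whose suffixes are all heavy forms its own cell. This prune needs only $\lambda$ and $\tau$.

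An estimator that knows $p$ needs no queries, so we state optimality on a small neighborhood. Let $\mathcal N$ consist of the sources in $\mathcal F(C+1,\lambda)$ whose non-EOS conditionals are all within a factor $e^{1/J}$ of those of $p$.

**Theorem 3.5 (Local minimax cost).** *Fix a letter-to-letter transducer, $p\in\mathcal F(C,\lambda)$, a target, and $0<\tau<1$. Write $n=n(\tau)$. There are $c_1,c_2>0$, depending only on $C$, $\lambda$, and $d$, with the following properties.*

*(I) If $c_1\tau\sqrt n\le1$, then on every source in $\mathcal N$, with probability at least $3/4$, `sweep` with the adaptive suffix prune makes at most $c_1n$ queries and has log error at most $c_1\tau\sqrt n$.*

*(II) No estimator making at most $n/(2J)$ queries is $(c_2J^{-3/2}\tau\sqrt n)$-accurate on $\mathcal N$, even if it is designed with full knowledge of $p$.*

*Proof.* See App. C. ∎

### 3.5 Relation to Prior Work

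Beam summing for TLMs and its unbiased form are due to Snæbjarnarson et al. (2026a,b). The ingredients of our prune are older. Keeping one weight-proportional representative of each stratum is the heuristic sampling of Chen (1992). Merging neural hypotheses that share a suffix is known as recombination (Zhang et al., 2018), and our deterministic upper bound analyzes the mass-merging form used by Wynands et al. (2021). Buckman and Neubig (2018) sample a predecessor at each node of a segmentation lattice.

Stratifying nearby particles is also known to reduce variance. Building on Gerber et al. (2019), Li et al. (2020) prove one-step variance $O(M^{-1-2\beta/k})$ for Hilbert-ordered resampling of $\beta$-Hölder functions on $[0,1]^k$. Our one-step bound is an analogue for suffixes. Their lower bound concerns one step of ordered stratified resampling. Ours concerns every estimator of the whole sum and includes the dependence on $T$.

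For language models guided by reward models, Zhu and Lu (2026) prove exponential lower bounds for sampling. Golowich et al. (2026) show that myopic particle filters need $\Omega(\log T/\log\log T)$ particles. Neither result addresses the estimation of $Z$ under (1).

Hiding independent perturbations goes back to Bakhvalov (1959). Because $\log Z$ is nonlinear in our perturbations, we combine this idea with the antichain argument of Erdős (1945). The contributions here are the matching rates, their expression through the spelling rate, and the local characterization by context counts.

## 4 Examples

### 4.1 Transducing DNA Language Models

The genetic-code transducer stores the current partial codon and emits one symbol for every third base. No output symbol has more than six codons, and leucine has six. Hence $\rho=6^{1/3}$ and $D_m\le6^{\lceil m/3\rceil}$.

The estimator `beam_swor` of Snæbjarnarson et al. (2026b), under the live twist, extends every particle by every symbol that can still cover the target. If more than $M$ children result, it keeps $M$ of them. Inclusion probabilities are proportional to weight and capped at one, and the draw is systematic after a uniform shuffle. Each survivor's weight is divided by its inclusion probability.

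Fix $0<\beta<1$. Consider the bigram source that gives probability $1/5$ to each base and to EOS, with one exception. After `C`, it gives $(1+\beta)/5$ to `A` and $(1-\beta)/5$ to EOS. This source lies in $\mathcal F(\log(1+\beta),\lambda)$ for every $\lambda$. Let the target alternate phenylalanine (`TTT`, `TTC`) and lysine (`AAA`, `AAG`), starting with the former.

**Proposition 4.1 (Quadratic cost of `beam_swor`).** *On this instance, let $k=\lfloor T/2\rfloor-\lceil\log_2M\rceil-1$. If $k\ge0$, then `beam_swor` with the live twist has*
$$\operatorname{Var}(\hat Z/Z)\ge\Bigl(1+\frac{\beta^2}{(2+\beta)^2(2M-1)}\Bigr)^{k}-1 .$$
*For some $c_0>0$ and all $e^{-c_0T}\le\epsilon\le1/2$, every $M$ that makes it $\epsilon$-accurate leads to $\Omega(T^2/\epsilon^2)$ queries. The suffix prune with $M=2$ is exact with $O(T)$ queries.*

*Proof.* See App. D. ∎

A lookahead twist would repair this particular instance. No twist can beat the lower bound of Theorem 3.1 once the queries used to compute it are counted.

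### 4.2 Sources with a Preferred Spelling

Take a letter-to-letter map and an i.i.d. source. Let the target repeat one letter whose spellings have posterior probabilities $P_1,\dots,P_k>0$, where $k\ge2$. Define $r\in(0,1)$ by
$$\sum_i(\lambda P_i)^r=1 .$$
Equations of this form also determine quantization dimensions (Graf and Luschgy, 2000).

At a position $t\ge J$, the counted words are the internal nodes of a full $k$-ary tree. The values $(\lambda^{|v|}\pi_t(v))^r$ sum to one over its leaves, and each is of order $\tau^r$. Earlier positions count no more words. Thus $n(\tau)=\Theta(T\tau^{-r})$ for $T\ge2J$.

Setting $\epsilon=\tau\sqrt{n(\tau)}$ in Theorem 3.5 gives a local cost of $T(T/\epsilon^2)^{r/(2-r)}$, up to logarithms. With $\lambda=1/2$ and fixed $\epsilon$, two equally likely spellings cost about $T^{4/3}$. Spellings with probabilities $0.99$ and $0.01$ cost about $T^{1.18}$. The adaptive prune finds either rate without being given the probabilities.

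## 5 Conclusion

For productive transducers and forgetful sources, the cost of estimating a prefix probability is set by how fast spellings multiply and how fast the source forgets them. Pruning within suffix groups attains the optimal exponent, and allowing bias does not improve it. Our results do not cover nondeterministic transducers or cycles without output, and the constants grow exponentially in $C/(1-\lambda)$. We have not measured how closely pretrained models satisfy (1).

## A Proofs of the Upper Bounds

Throughout the appendices, $\lesssim$ and $\gtrsim$ hide constants that depend only on the transducer and the fixed parameters. Taking $c_0$ small forces $T$ to be large, because $e^{-c_0T}\le1/2$.

### A.1 Variance of the Sweep

*Proof of Lemma 3.2.* At an active prefix, $\psi(x)=\sum_a p(a\mid x)\psi(xa)$. Covering children have twist one, and dropped children have twist zero. Extension therefore leaves $Y$ unchanged.

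The draw replaces the contribution $Y_B=\sum_{(x,w)\in B}w\psi(x)$ of a cell by $W_B\psi(x^*)$, where $x^*$ is the survivor. This has mean $Y_B$, and equals $Y_B$ for a singleton. By (2), it lies within a factor $e^{\Gamma\lambda^{m_B}}$ of $Y_B$. Its deviation from $Y_B$ is thus at most
$$(e^{\Gamma\lambda^{m_B}}-1)Y_B\le(e^\Gamma-1)\lambda^{m_B}Y_B,$$
by convexity. Applying (2) with $m=0$ across the pool gives $Y_B\le e^\Gamma(W_B/W)Y$. The draws are independent, so their variances add. ∎

*Proof of Proposition 3.3.* There are at most $|S|T$ pools, each with at most $2M$ survivors. If $D_m\le M$, every nontrivial prune selects a suffix length of at least $m$. Each non-singleton cell then shares a suffix of length $m$ and weighs less than $2W/M$. The sum in Lemma 3.2 is at most $2\lambda^{2m}/M$. Each pool therefore multiplies $\mathbb E[Y^2]$ by at most $1+2K^2\lambda^{2m}/M$. ∎

### A.2 Counting Spellings

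**Lemma A.1.** *For a productive transducer:*

*(a) $D_m\lesssim(m+1)^\kappa\rho^m$ for a constant $\kappa$;*

*(b) for every $j\ge1$ there is $b$ with $j\le b<j+|S|$ and $\Lambda_b\ge\rho^j/(|S|(Lj+1))$.*

*Proof.* (a) Fix a configuration with output $u$. Each $m$-suffix labels a path of length at most $m$ whose output is a suffix of $u$. Follow the path to the last visit of its first state, take one more arc, and repeat. This writes the path as at most $|S|$ possibly empty loops joined by single arcs.

Fix the first state, the joining arcs, and the input and output length of each loop. There are polynomially many choices in $m$. Together with $u$, they determine the output of each loop. A loop of length $b$ can then be filled in at most $\rho^b$ ways, so the path can be filled in at most $\rho^m$ ways.

(b) Let $A_j$ be the largest number of words of length $j$ with a common output that lead between two fixed states of one strongly connected component. Concatenating $j$ words from a family attaining $\Lambda_i$ gives $\Lambda_i^j$ loops of length $ij$ with a common output. Cut each into $i$ pieces of length $j$, and record the end state and output length of each piece. This gives
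$$\Lambda_i^j\le\bigl(|S|(Lj+1)A_j\bigr)^i .$$
Taking $i$th roots and the supremum over $i$ yields $\rho^j\le|S|(Lj+1)A_j$. Finally, append one fixed return word of length less than $|S|$ to every member of a family attaining $A_j$. ∎

*Upper bounds of Theorem 3.1.* Note that $\lambda=\rho^{-\sigma}$.

For the randomized bound, take the least $m$ with $2K^2|S|T\rho^{-m(1+2\sigma)}\le\epsilon^2/32$, and let $M=\lceil\max\{D_m,\rho^m\}\rceil$. Proposition 3.3 gives relative variance at most $\epsilon^2/16$. By Chebyshev's inequality, $|\hat Z/Z-1|\le\epsilon/2$ with probability at least $3/4$, which implies log error at most $\epsilon$.

For the deterministic bound, use the $m$-suffix groups as cells and keep an arbitrary member of each. By (2), each pool changes $\log Y$ by at most $\Gamma\lambda^m$. Take the least $m$ with $|S|T\Gamma\lambda^m\le\epsilon$. The cost is at most $|S|TD_m$.

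Lemma A.1(a) now gives both rates. For the genetic code, $D_m\le6\rho^m$ removes the logarithms. ∎

## B Proofs of the Lower Bounds

### B.1 Hidden Bits

We first show that the posterior of a segment is stable, even when the source is changed along the entire target.

**Lemma B.1.** *Let $p,p'\in\mathcal F(C',\lambda)$ have the same zeros among their non-EOS conditionals, and put $\Gamma'=C'/(1-\lambda)$. Let $q',q$ be cuts with $q$ reachable from $q'$, and let $\pi,\pi'$ be the two posterior laws of the segment between them. Fix a prefix $x$ with configuration $q'$. Suppose $p'(v\mid x)/p(v\mid x)$ varies by a factor of at most $e^2$ over the positive-probability words $v$ leading from $q'$ to $q$. Then $\pi'(v)$ is within a factor $e^{6\Gamma'+2}$ of $\pi(v)$ for every $v$.*

*Proof.* The two sources have the same cuts. Summing over the prefixes $x'$ with configuration $q'$,
$$Z\pi(v)=\sum_{x'}p(x')\,p(v\mid x')\,\psi(x'v).$$
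By (2), $p(v\mid x')$ is within a factor $e^{\Gamma'}$ of $p(v\mid x)$. Also by (2), $\psi$ is positive on $q$ and varies there by a factor of at most $e^{\Gamma'}$. Hence $\pi(v)/p(v\mid x)$ varies over $v$ by a factor of at most $e^{3\Gamma'}$. The same holds for $p'$, so $\pi'(v)/\pi(v)$ varies by at most $e^{6\Gamma'+2}$. Both laws sum to one, which gives the claim. ∎

*Proof of Proposition 3.4.* For $\xi\in\{0,1\}^E$, define $p_\xi$ as follows. If $e=(q',q,v)\in E$ and $x$ has configuration $q$ and ends in $v$, set
$$p_\xi(a\mid x)=\exp(-\delta\xi_e)\,p(a\mid x)\qquad(a\in\mathcal X),$$
and give the removed probability to EOS. Leave all other conditionals unchanged. A prefix matches at most one site, so a query reveals at most one bit.

*Membership.* Prefix probabilities only decrease, so $p_\xi$ generates finite strings. Synonyms sharing at least $m$ final symbols receive the same factor. For a common suffix of length $j<m$, the logarithms of the factors differ by at most $\delta\le C_1\lambda^j$. Thus $p_\xi\in\mathcal F(C_0+C_1,\lambda)$.

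*Effect of one bit.* Fix $e=(q',q,v)$. Some covering prefix of positive probability has segment $v$, and it visits every cut. By acyclicity, any path from $q'$ to $q$ therefore meets at most $m$ cuts before reaching $q$. Factors are applied only at cuts, so the conditional probability of each such path changes by a factor in $[e^{-m\delta},1]$.

By Lemma B.1, the site has mass at least $e^{-6\Gamma'-2}\mu$ under every $p_\xi$. Switching $\xi_e$ from zero to one removes a fraction $1-e^{-\delta}\ge\delta/2$ of the covering probability that passes through the site. It increases the probability of no covering prefix. Hence it lowers $\log Z_\xi$ by at least $\Delta$, whatever the other bits are.

*Randomized estimators.* Draw $\xi$ uniformly and fix the estimator's coins. Condition on the bits it reads. Its output is now fixed, while $k\ge|E|/2$ unread bits remain independent and uniform.

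Consider the settings of the unread bits for which the log error is at most $\epsilon$. A chain of such settings in the Boolean cube has at most $1+2\epsilon/\Delta$ elements, so they split into at most that many antichains. By Sperner's theorem, an antichain has probability at most
$$2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\min\{1/2,\,k^{-1/2}\}.$$
For $\epsilon\le\Delta\sqrt{|E|}/12$, the success probability is therefore at most
$$\frac12+\frac{2\epsilon}{\Delta\sqrt k}\le\frac12+\frac{\sqrt2}{6}<\frac34 .$$
Averaging shows that the success probability is below $3/4$ for some fixed $\xi$.

*Deterministic estimators.* Setting all unread bits to zero, or all to one, gives the same output. The two values of $\log Z_\xi$ differ by at least $\Delta|E|/2>2\epsilon$. ∎

### B.2 Hard Sources for Every Productive Transducer

*Lower bounds of Theorem 3.1.* Fix $j\ge1$. Lemma A.1(b) gives a set $G$ of words of length $b<j+|S|$ that loop at a state $s$ with a common output $u$, where $b\ge j$ and $|G|\gtrsim\rho^j/j$. Productivity gives $1\le|u|\le Lb$.

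Let $\mathcal B\supseteq G$ be the set of all words that loop at $s$ with output $u$. Any $|S|$ consecutive arcs contain a cycle and so emit output. Words in $\mathcal B$ are therefore shorter than $|S|(Lb+1)$. Each length contributes at most one to
$$\Phi=\sum_{w\in\mathcal B}\rho^{-|w|},$$
so $\Phi\lesssim j$.

*The base source.* Choose a word $w_0$ that leads from the initial state to $s$, with output $u_0$. Let $y$ be the first $T$ symbols of $u_0uuu\cdots$, and put $q_i=(s,u_0u^i)$. Let $\ell$ be the largest index for which $q_\ell$ is active. If $j$ is at most a small constant times $T$, then $\ell\gtrsim T/j$.

The base source writes $w_0$, then writes $\ell+1$ independent words of $\mathcal B$ with probabilities $\rho^{-|w|}/\Phi$, and stops. It always covers $y$.

Its conditionals can be chosen to depend only on the configuration. Let $\Phi_i(q)$ be the sum of $\rho^{-|w|}$ over the words leading from $q$ to $q_i$. At a configuration $q\ne q_i$ on a path from $q_{i-1}$ to $q_i$, choose $a$ with probability $\Phi_i(qa)/(\rho\,\Phi_i(q))$, where $qa$ is the next configuration. These probabilities telescope to $\rho^{-|w|}/\Phi$. Along $w_0$ choose its next symbol, and at every other configuration choose EOS. By acyclicity, no configuration receives two rules. The base source thus lies in $\mathcal F(0,\lambda)$.

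*The sites.* Take the sites $(q_{i-1},q_i,v)$ with $1\le i\le\ell$ and $v\in G$. Each has mass $\rho^{-b}/\Phi$. Apply Proposition 3.4 with $C_0=0$, $C_1=C$, $m=b$, and $\delta=\min\{C,1-\lambda\}\lambda^m$. The condition $m\delta\le1$ holds because $m\lambda^m\le1/(1-\lambda)$. We obtain
$$|E|\gtrsim T\rho^j/j^2,\qquad \Delta\gtrsim\rho^{-j(1+\sigma)}/j .$$
So, for a constant $c>0$, order $T\rho^j/j^2$ queries are necessary whenever
$$\epsilon\le c\sqrt T\rho^{-j(1+2\sigma)/2}/j^2\quad\text{(randomized)},\qquad \epsilon\le c\,T\rho^{-j\sigma}/j^3\quad\text{(deterministic)}.$$
In each case take the largest $j$ satisfying the inequality. It exists for large $T$ and is $O(\log(T/\epsilon))$, hence a small enough multiple of $T$ when $c_0$ is small. Maximality of $j$ gives the stated rates up to logarithms.

*The genetic code.* Overlapping sites remove the logarithms. Let the base source give probability $1/5$ to each base and to EOS, and let $y$ consist of $T$ leucines. The codon boundaries $q_0,\dots,q_{T-1}$ are cuts.

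For $1\le k\le T/2$, take all sites $(q_{i-k},q_i,v)$ with $k\le i<T$ and $v$ a sequence of $k$ leucine codons. They have length $m=3k$ and mass $6^{-k}$. With the same formula for $\delta$,
$$|E|\ge T6^k/2,\qquad \Delta\gtrsim6^{-k(1+\sigma)} .$$
Take the largest $k$ with $\epsilon\le c\sqrt T\,6^{-k(1+2\sigma)/2}$, or with $\epsilon\le c\,T6^{-k\sigma}$ in the deterministic case. This gives both lower bounds up to constants. The hard sources here have full support and are position-dependent Markov models of order $O(\log(T/\epsilon))$. ∎

## C Proof of Local Optimality

*Proof of Theorem 3.5.* Put $\Gamma'=(C+1)/(1-\lambda)$, $K'=e^{\Gamma'}(e^{\Gamma'}-1)$, and $\alpha_t(v)=\lambda^{|v|}\pi_t(v)$. Every position $t<T$ is a cut.

(I) We first bound the total value of the pairs that $n$ does not count. Suffixes of counted words are counted, so there are at most $dn$ minimal uncounted pairs. Every uncounted word extends a minimal one to the left. The extensions of a minimal word by $i$ symbols have total value at most $\lambda^i\tau$. Hence
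$$\sum_{(t,v):\ \alpha_t(v)\le\tau}\alpha_t(v)\le\frac{dn\tau}{1-\lambda}.\tag{3}$$

Run the sweep on $p'\in\mathcal N$, with estimand $Z'$ and posterior probabilities $\pi'_t$. Let $Y_t$ be the value of $Y$ before pool $t$ is processed, so that $Y_0=Z'$ and $Y_T=\hat Z$. Let $Y_t(v)$ be the part contributed by particles ending in $v$. Each draw preserves the expected weight of every prefix, so $\mathbb E[Y_t(v)]=Z'\pi'_t(v)$.

By (2), $W(v)/W\le e^{\Gamma'}Y_t(v)/Y_t$. A heavy word therefore satisfies
$$Y_t\le e^{\Gamma'}\lambda^{|v|}Y_t(v)/\tau .$$
Only words with $|v|<J$ can be heavy. Over fewer than $J$ symbols, the continuation probabilities under $p$ and $p'$ agree within a factor $e$. Lemma B.1 then gives $\pi'_t(v)\le e^{6\Gamma'+2}\pi_t(v)$. Consequently
$$\mathbb E\bigl[(Y_t/Z')\,\mathbf 1\{v\text{ is heavy at }t\}\bigr]\le\min\{1,\ e^{7\Gamma'+2}\alpha_t(v)/\tau\}.$$
Let $h_t$ be the number of heavy words at position $t$. Summing and using (3) gives
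$$\sum_{t<T}\mathbb E[(Y_t/Z')\,h_t]\le K_1n,\qquad K_1=1+\frac{d\,e^{7\Gamma'+2}}{1-\lambda}.\tag{4}$$

Each cell is labeled by a heavy word of length $t$, or by a one-symbol left extension of a shorter heavy word. There are thus at most $dh_t$ cells. A non-singleton cell has a non-heavy label, so its term in Lemma 3.2 is at most $\tau^2$. Given the past,
$$\operatorname{Var}(Y_{t+1})\le K'^2Y_t^2\,dh_t\tau^2 .$$

Let $\nu$ be the first $t<T$ with $|Y_t/Z'-1|>1/2$, or $T$ if there is none. For $t<\nu$ we have $1/2\le Y_t/Z'\le3/2$. Orthogonality of martingale increments and (4) give
$$\mathbb E\bigl[(Y_\nu/Z'-1)^2\bigr]\le V:=\tfrac32dK'^2K_1\tau^2n,\qquad \mathbb E\sum_{t<\nu}dh_t\le2dK_1n .$$
By Markov's inequality, with probability at least $3/4$ both
$$|Y_\nu/Z'-1|\le\sqrt{8V}\qquad\text{and}\qquad\sum_{t<\nu}dh_t\le16dK_1n .$$
Take $c_1=\max\{16dK_1,\ 2K'\sqrt{12dK_1}\}$. The hypothesis gives $\sqrt{8V}\le1/2$, so $\nu=T$ on this event. The run then makes at most $c_1n$ queries and has log error at most $2\sqrt{8V}\le c_1\tau\sqrt n$.

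(II) The counted words have lengths in $\{0,\dots,J-1\}$, so at least $n/J$ counted pairs share one length $m$. They define sites of mass greater than $\tau\lambda^{-m}$. Apply Proposition 3.4 with $C_0=C$, $C_1=1$, $\mu=\tau\lambda^{-m}$, and $\delta=\lambda^m/J$. The resulting sources lie in $\mathcal N$, and $\Delta=e^{-6\Gamma'-2}\tau/(2J)$. The claim follows with $c_2=e^{-6\Gamma'-2}/24$. ∎

## D The Bigram Example

*Proof of Proposition 4.1.* Live prefixes branch only at third bases, so the pool doubles with each amino acid until it reaches size $M$.

Consider a lysine codon entered with $M$ particles. The preceding phenylalanine step leaves their weights equal, provided they were equal when it began. The $2M$ children at the third base then have weights within a factor $1+\beta<2$ of each other. No inclusion probability reaches one, so the survivors have equal weights and the total weight is preserved.

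The first prunes need a separate check, because unequal weights accumulate while the pool is still doubling. Let $\omega$ be the ratio of the largest weight to the smallest in a pool of $M$ particles, and let $\chi$ be the ratio of the largest weight to the mean. At a third base, each particle splits into two equal children. The prune preserves the total weight. It either makes all weights equal or leaves the largest child weight unchanged as the maximum. It therefore sends $\chi$ to $\max\{1,\chi/2\}$. The first base of lysine multiplies both $\omega$ and $\chi$ by less than two, and the other non-branching steps change neither.

The pool is full after $i_1=\lceil\frac12\log_2M\rceil$ pairs of amino acids. Pruning never increases $\omega$, so at that point $\chi\le\omega\le2^{i_1}$. Each further pair sends $\chi$ to at most $\max\{1,\chi/2\}$. After $\lceil\log_2M\rceil+1\ge2i_1$ pairs, the pool thus consists of $M$ equally weighted particles, and this holds again after every later pair.

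In each of the remaining $k$ pairs, the phenylalanine prune sees $2M$ children of equal weight, half of them ending in `C`. The shuffle makes the survivors a uniform subset of size $M$. The number $H$ of survivors ending in `C` is hypergeometric and independent of the past, with mean $M/2$ and variance $M^2/(4(2M-1))$. Relative to the exact factor, the pair multiplies the total weight by
$$R=\frac{M+\beta H}{M(1+\beta/2)},\qquad \mathbb E[R]=1,\qquad \operatorname{Var}(R)=\frac{\beta^2}{(2+\beta)^2(2M-1)}.$$
A final unpaired phenylalanine adds no error. Hence $\hat Z/Z=R_0R_1\cdots R_k$, where $R_0>0$ has mean one and $R_1,\dots,R_k$ are independent copies of $R$, independent of $R_0$. The variance bound follows.

The logarithm is bi-Lipschitz on the range of $R$, so $\log R$ has variance of order $1/M$. The bound $\Pr[|H-M/2|>t]\le2e^{-2t^2/M}$ (Hoeffding, 1963) shows that its third absolute central moment is $O(M^{-3/2})$. Conditioning on $R_0$ and applying the Berry–Esseen theorem gives
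$$\Pr\bigl[|\log(\hat Z/Z)|\le\epsilon\bigr]\lesssim\epsilon\sqrt{M/k}+k^{-1/2}.$$
If $M\le T/\epsilon^2$ and $c_0$ is small, then $k\ge T/4$. Accuracy therefore requires $M\gtrsim T/\epsilon^2$. For any such $M$, the pool reaches order $T/\epsilon^2$ within the first $T/2$ positions, and the run queries $\Omega(T^2/\epsilon^2)$ distinct prefixes.

Finally, every pool of `sweep` has at most two distinct last symbols. With $M=2$, each non-singleton cell of the suffix prune shares its last symbol. The twist of a bigram source is constant on such a cell, so $Y$ never changes. ∎
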